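# THE SQUARE ROOT PROBLEM FOR VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A two-sided error estimate is proved for the elliptic regularization, in $L^2(\mathbb R^n)$, of scalar variational inequalities. The form is real and uniformly elliptic, has bounded measurable coefficients, and need not be symmetric. The constraint is any local convex functional, for instance a pair of arbitrary obstacles. This extends the Kato square root theorem for real coefficients from equations to inequalities.

It follows that the parabolic inequality has a solution with square integrable time derivative exactly when its initial value lies in the domain of the functional. Both conclusions fail for a system with two components in the plane.

---

Let $H=L^2(\mathbb R^n)$ and $V=H^1(\mathbb R^n)$, $n\ge1$, consist of real functions. The norm of $H$ is $\|\cdot\|$, and $(\cdot,\cdot)$ denotes both its inner product and the pairing of $V'$ with $V$. Put

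$$b(u,v)=(Lu,v)=\int \Gamma\nabla u\cdot\nabla v\,dx,$$

where $\Gamma(x)$ is a real measurable matrix, not necessarily symmetric, with

$$\Gamma\xi\cdot\xi\ge\alpha|\xi|^2,\qquad |\Gamma\xi|\le\beta|\xi|\qquad\text{for all }\xi\in\mathbb R^n. \tag{1}$$

Here $\alpha>0$. Positive constants $C,c$ depend only on $n,\alpha,\beta$. Let $\Phi:V\to(-\infty,\infty]$ be convex and lower semicontinuous, with $D(\Phi)=\{\Phi<\infty\}$ nonempty. The main example is the indicator of a closed convex set $M$.

Lions and Stampacchia [1] approximate a noncoercive variational inequality by adding a small multiple of an elliptic form. Noor [2] extended the method to inequalities with antimonotone terms, and obtained convergence without a rate. We determine the error in the basic case where the noncoercive form is the inner product of $H$.

**PROBLEM 1**

Given $f\in H$ and $\varepsilon>0$, find $u_\varepsilon\in D(\Phi)$ such that

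$$(u_\varepsilon-f,v-u_\varepsilon)+\varepsilon\big[b(u_\varepsilon,v-u_\varepsilon)+\Phi(v)-\Phi(u_\varepsilon)\big]\ge0\qquad\text{for all }v\in V. \tag{2}$$

There is exactly one solution. If $b$ is symmetric, (2) is a minimization problem. Differentiating the minimum with respect to $1/\varepsilon$ gives

$$\int_0^\infty\|f-u_s\|^2\,\frac{ds}{s^2}=I[f]-\inf I,\qquad I[v]=b(v,v)+2\Phi(v).$$

This belongs to the theory of subdifferentials; see H. Brézis [3] and D. Brézis [4].

Without symmetry no functional is minimized. Already for $\Phi=0$, the comparison of this integral with $\|\nabla f\|^2$ is Kato's square root problem. It has a negative answer for abstract forms (McIntosh [5]). For elliptic forms it was solved by Auscher, Hofmann, Lacey, McIntosh and Tchamitchian [6]. Later work treats rough domains [7], classes of potentials [8] and Robin conditions [9], always for linear problems. Savaré [10] developed maximal regularity for abstract nonsymmetric inequalities, but by [5] no abstract theory can give square integrable time derivatives for all initial values in $D(\Phi)$.

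**Definition**

The functional $\Phi$ is called *local* if

$$\Phi(u-\zeta)+\Phi(v+\zeta)\le\Phi(u)+\Phi(v)\quad\text{for all }u,v,\zeta\in V\text{ with }0\le\zeta\le(u-v)^+. \tag{3}$$

At each point, $u-\zeta$ and $v+\zeta$ lie between $u$ and $v$ and have the same sum. Using quasi-continuous representatives, we see that the following are local whenever their domain is nonempty:

- the indicator of $\{v:\psi_1\le v\le\psi_2\text{ quasi-everywhere}\}$, for arbitrary extended real functions $\psi_1,\psi_2$;
- $\int j(x,v(x))\,d\rho(x)$, where $j\ge0$ is Borel, $j(x,\cdot)$ is convex and lower semicontinuous, and the measure $\rho$ vanishes on sets of capacity zero;
- elements of $V'$, and sums and translates of local functionals.

Thus thin obstacles, friction terms and Dirichlet conditions on arbitrary closed sets are allowed.

We measure the error by

$$E_\varepsilon(f)=b(f,f-u_\varepsilon)+\Phi(f)-\Phi(u_\varepsilon)$$

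for $f\in D(\Phi)$, and put $E_\varepsilon(f)=\infty$ otherwise. Taking $v=f$ in (2) gives, for $f\in D(\Phi)$,

$$\varepsilon^{-1}\|f-u_\varepsilon\|^2+\alpha\|\nabla(f-u_\varepsilon)\|^2\le E_\varepsilon(f). \tag{4}$$

**Theorem 1.**

*Let $b$ satisfy (1) and let $\Phi$ be local. Then, for all $f\in H$ and $\varepsilon>0$,*

$$c\,E_\varepsilon(f)\le\int_0^\varepsilon\|f-u_s\|^2\,\frac{ds}{s^2}\le C\,E_\varepsilon(f). \tag{5}$$

*In particular, the integral is finite if and only if $f\in D(\Phi)$. If $\Phi\ge0$ and $f\in D(\Phi)$, then*

$$\int_0^\infty\|f-u_s\|^2\,\frac{ds}{s^2}\le C\big(\|\nabla f\|^2+\Phi(f)\big). \tag{6}$$

*The constants do not depend on $\Phi$.*

An obstacle can act on a set of measure zero, which the $L^2$ estimate of [6] does not see. We therefore first prove the linear estimate in a stronger norm, which measures the smallest supersolution above a function. Both halves of (5) then follow by comparison arguments.

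We begin with some known facts. Write $y\in Su$ if $u\in D(\Phi)$, $y\in H$ and

$$b(u,v-u)+\Phi(v)-\Phi(u)\ge(y,v-u)\qquad\text{for all }v\in V. \tag{7}$$

For $y\in Su$ and $\tilde y\in S\tilde u$, addition gives

$$\alpha\|\nabla(u-\tilde u)\|^2\le(y-\tilde y,u-\tilde u). \tag{8}$$

Thus $S$ is maximal monotone in $H$, and $u_\varepsilon=J_\varepsilon f$ with $J_\varepsilon=(1+\varepsilon S)^{-1}$. As for every such operator [3], $J_\varepsilon$ is nonexpansive, $\|f-J_\varepsilon f\|$ is nondecreasing in $\varepsilon$, and $\|f-J_\varepsilon f\|/\varepsilon$ is nonincreasing. Moreover

$$\|J_\varepsilon f-J_\delta f\|\le\frac{|\varepsilon-\delta|}{\varepsilon}\|f-J_\varepsilon f\|,\qquad \|u-J_\varepsilon u\|\le\varepsilon\|y\|\quad\text{if }y\in Su. \tag{9}$$

Put $R_t=(1+t^2L)^{-1}$, $R_t^*=(1+t^2L^*)^{-1}$ and $P_t=(1-t^2\Delta)^{-1}$. Aronson's theorem [11], which does not require symmetry, bounds the kernel of $e^{-sL}$ below by $cs^{-n/2}e^{-C|x-y|^2/s}$ and above by $Cs^{-n/2}e^{-c|x-y|^2/s}$. Integrating in $s$, we find a power of two $\kappa=\kappa(n,\alpha,\beta)\ge1$ such that

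$$cP_{t/\kappa}\sigma\le R_t\sigma\le CP_{\kappa t}\sigma\qquad\text{for all }\sigma\ge0\text{ in }H. \tag{10}$$

By mollification, (10) holds for all $\sigma\ge0$ in $V'$. It also holds with $R_t^*$ in place of $R_t$.

Call $p\in H$ *$t$-excessive* if $p-t^2\Delta p\ge0$ as a distribution. Such a function is nonnegative. For measurable $h$ define

$$N_t(h)=\inf\{\|p\|:\ p\text{ is }t\text{-excessive and }|h|\le p\text{ a.e.}\}.$$

This is a version of the reduced function of potential theory. It is homogeneous, subadditive and monotone in $|h|$, and $\|h\|\le N_t(h)$. We also put $\|h\|_t^2=\|h\|^2+t^2\|\nabla h\|^2$.

The symbol $\sum_t$ means summation over $t=2^kt_0$, $k\in\mathbb Z$, where $t_0>0$ is arbitrary. Let $\mathcal D_t$ be the grid of cubes $t(j+[0,1)^n)$, $j\in\mathbb Z^n$. Cubes of these grids are called dyadic. The mean of $F$ on $Q$ is $F_Q$, and $\Pi_tF$ equals $F_Q$ on each $Q\in\mathcal D_t$. Choose $\eta_Q\in C_c^\infty(2Q)$ with $1_Q\le\eta_Q\le1$ and $t|\nabla\eta_Q|+t^2|\Delta\eta_Q|\le C$.

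**Lemma 1.**

(i) *$N_t(h)\le\|h\|_t$ for $h\in V$.*

(ii) *$N_t(h)\le CN_s(h)$ if $\kappa^{-1}\le t/s\le\kappa$, and $N_t(R_th)\le C\|h\|$.*

(iii) *$cN_t(h)^2\le\sum_{Q\in\mathcal D_t}N_t(1_Qh)^2\le CN_t(h)^2$.*

(iv) *For $h\in V$ there is $p\in V$ with $|h|\le p$, $p+t^2Lp\ge0$ and $\|p\|\le CN_t(h)$. The same holds for $L^*$.*

**Proof**

The minimizer of $\|p\|_t$ on $\{p\in V:p\ge|h|\}$ is $t$-excessive, and $|h|$ is a competitor. This proves (i).

Next, if $q,F_0,F$ are square integrable, then

$$|h|\le q,\quad -t^2\Delta q\ge F_0+t\operatorname{div}F\quad\Longrightarrow\quad N_t(h)\le\|q\|+2\|F_0\|+2\|F\|. \tag{11}$$

Indeed, $r=P_t(F_0+t\operatorname{div}F)$ satisfies $\|r\|_t\le\|F_0\|+\|F\|$, and $q-r$ is $t$-excessive. So $N_t(q)\le\|q-r\|+\|r\|_t$ by (i).

If $p$ is $s$-excessive, then $-t^2\Delta p\ge-(t/s)^2p$. Thus (11) gives the first part of (ii). The second part follows from $|R_th|\le CP_{\kappa t}|h|$.

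If $p$ is $t$-excessive, then

$$-t^2\Delta(\eta_Qp)\ge-\eta_Qp+t^2p\,\Delta\eta_Q-2t^2\operatorname{div}(p\nabla\eta_Q).$$

When $p\ge|h|$, (11) gives $N_t(1_Qh)\le C\|p\|_{L^2(2Q)}$, and the second inequality of (iii) follows. For the first, apply (11) to $q=\sum_Q\eta_Qp_Q$, where the $p_Q$ are $t$-excessive majorants of $1_Q|h|$. The cubes $2Q$ have bounded overlap, so $N_t(h)^2\le C\sum_Q\|p_Q\|^2$.

For (iv), put $s=t/\kappa$. If $w\in V$ is $s$-excessive and $\sigma=w-s^2\Delta w$, then (10) and Plancherel's theorem give

$$w\le CR_t\sigma,\qquad\|R_t\sigma\|\le C\|P_{\kappa t}(1-s^2\Delta)w\|\le C\|w\|. \tag{12}$$

By (ii), it suffices to find such a $w$ with $w\ge|h|$ and $\|w\|\le3N_s(h)$. Assume $h\ne0$, and take an $s$-excessive $p_0\ge|h|$ with $\|p_0\|\le2N_s(h)$. For a mollifier $\rho\ge0$, the function $p_0*\rho\in V$ is $s$-excessive and majorizes $|h*\rho|$. Add to it the majorant of $|h-h*\rho|$ constructed in (i). The latter lies in $V$, and its norm can be made arbitrarily small. ∎

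**Lemma 2.**

*Let $\Psi:V\to(-\infty,\infty]$ be convex and lower semicontinuous, with $\Psi(0)<\infty$. Suppose $I[w]=\|\nabla w\|^2+2\Psi(w)$ is bounded below. If $w_t$ minimizes $t^{-2}\|w\|^2+I[w]$, then*

$$\sum_t t^{-2}\|w_t\|^2\le\tfrac43\big(I[0]-\inf I\big). \tag{13}$$

*Furthermore,*

$$\sum_t t^{-2}N_t(f-P_tf)^2\le C\|\nabla f\|^2\qquad\text{for all }f\in V. \tag{14}$$

**Proof**

The minimum value $e(t)$ lies between $\inf I$ and $I[0]$. Using $w_t$ as a competitor gives $e(2t)\le e(t)-\frac34t^{-2}\|w_t\|^2$. Summation proves (13).

Now let $\Psi(w)=(\nabla f,\nabla w)$ for $w\ge0$, and $\Psi=\infty$ otherwise. Then $I[0]-\inf I\le\|\nabla f\|^2$ and $w_t-t^2\Delta(w_t+f)\ge0$. Hence $w_t+f-P_tf$ is a $t$-excessive majorant of $(f-P_tf)^+$. Do the same for $-f$ and add the two majorants. Since $\sum_t t^{-2}\|f-P_tf\|^2\le C\|\nabla f\|^2$ by Plancherel's theorem, (14) follows. ∎

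The next lemma replaces $-\Delta$ by $L$. The test functions and the stopping argument are those of [6]. Lemmas 1 and 2 allow them to be used with $N_t$ in place of the norm of $H$.

**Lemma 3.**

*For all $f\in V$,*

$$\sum_t t^{-2}N_t(f-R_tf)^2\le C\|\nabla f\|^2. \tag{15}$$

*The same holds for $R_t^*$.*

**Proof**

Since $L^*$ also satisfies (1), we need only treat $R_t$.

(i) *Reduction to constant gradients.* Put $\theta_tF=-tR_t\operatorname{div}(\Gamma F)$. Then $t\theta_t\nabla f=f-R_tf$ and $\|\theta_tF\|_t\le C\|F\|$.

For $Q\in\mathcal D_t$ let $\omega_Q=\exp(-c\operatorname{dist}(x,Q)/t)$. Test the equation for $w=\theta_tF$ with $\omega_Q^2w$. For small $c$ this gives

$$\|\omega_Qw\|+t\|\omega_Q\nabla w\|\le C\|\omega_QF\|.$$

So $\theta_t$ extends to all fields with $\omega_QF\in L^2$, which include the constants. By lemma 1(i),

$$N_t(1_Q\theta_tF)\le\|\eta_Q\theta_tF\|_t\le C\|\omega_QF\|. \tag{16}$$

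In particular, $\nu_Q(\xi)=N_t(1_Q\theta_t\xi)$ is a seminorm on $\mathbb R^n$, bounded by $C|Q|^{1/2}|\xi|$.

With $h=f-P_tf$ and $F=\nabla P_tf$ we have

$$\nabla f-(\nabla f)_Q=\nabla h+(F-F_Q)-(\nabla h)_Q.$$

For the first term use $t\theta_t\nabla h=h-R_th$ and lemma 1(ii),(iii). For the other two use (16) and inequality (A1) of the appendix. We obtain

$$\sum_{Q\in\mathcal D_t}\big|N_t(1_Q\theta_t\nabla f)-\nu_Q((\nabla f)_Q)\big|^2\le C\big(t^{-2}N_t(h)^2+t^2\|\nabla F\|^2+\|\Pi_t\nabla h\|^2\big).$$

Sum over $t$, using (14), Plancherel's theorem and (A2). This gives

$$\sum_t\sum_{Q\in\mathcal D_t}\big|N_t(1_Q\theta_t\nabla f)-\nu_Q((\nabla f)_Q)\big|^2\le C\|\nabla f\|^2. \tag{17}$$

Let $m_Q=\max_{|\xi|=1}\nu_Q(\xi)$. We shall prove that

$$\sum_{Q\subset Q_0}m_Q^2\le C|Q_0|\qquad\text{for every dyadic cube }Q_0. \tag{18}$$

The dyadic Carleson embedding theorem states that (18) implies $\sum_Qm_Q^2|F_Q|^2\le4C\|F\|^2$ for all $F\in L^2$. Together with (17) and lemma 1(iii), this yields (15).

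(ii) *Test functions.* Let $Q_0$ have side $\ell$, and let $e$ be a unit vector. Choose $\phi\in C_c^\infty$ with $\nabla\phi=e$ on $Q_0$ and $\|\nabla\phi\|^2\le C|Q_0|$. Put $s=\delta\ell$ and $g=R_s\phi$. Then

$$\|\phi-g\|_s\le Cs|Q_0|^{1/2},\qquad\|Lg\|\le Cs^{-1}|Q_0|^{1/2},\qquad\|\nabla g\|\le C_0|Q_0|^{1/2},$$

where $C_0=C_0(n,\alpha,\beta)\ge1$. By (A2) and Hölder's inequality,

$$|Q_0|^{1/2}\,|e-(\nabla g)_{Q_0}|\le C\ell^{-1/4}\|\phi-g\|^{1/4}\|\nabla(\phi-g)\|^{3/4}\le C\delta^{1/4}|Q_0|^{1/2}.$$

Fix $\delta=\delta(n,\alpha,\beta)$ so that $(\nabla g)_{Q_0}\cdot e\ge\frac34$.

Since $\theta_t\nabla g=tR_tLg$, lemma 1(ii) gives $\sum_{t\le\ell}N_t(\theta_t\nabla g)^2\le C|Q_0|$. By (17) and lemma 1(iii),

$$\sum_{Q\subset Q_0}\nu_Q((\nabla g)_Q)^2\le C|Q_0|. \tag{19}$$

(iii) *The stopping argument.* Put $\Lambda=\sqrt{32}\,C_0^2$. Select the maximal dyadic cubes $Q\subset Q_0$ for which $(\nabla g)_Q\cdot e<\frac12$ or $|(\nabla g)_Q|>\Lambda$. Let $B$ be the union of those satisfying the first condition. Then

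$$\tfrac34|Q_0|\le\int_{Q_0}\nabla g\cdot e\le\tfrac12|Q_0|+C_0|Q_0|^{1/2}|Q_0\setminus B|^{1/2}.$$

The other selected cubes have total measure at most $C_0^2\Lambda^{-2}|Q_0|$. Hence all the selected cubes have total measure at most $\vartheta|Q_0|$, where $\vartheta=1-(32C_0^2)^{-1}$.

For each $Q$ choose a unit vector $e_Q$ with $\nu_Q(e_Q)=m_Q$. A linear functional supporting $\nu_Q$ at $e_Q$ has norm at most $m_Q$ and takes the value $m_Q$ there. Therefore $\nu_Q(\xi)\ge m_Q\,\xi\cdot e_Q$ for all $\xi$.

Suppose that $|e_Q-e|\le1/(4\Lambda)$ and that $Q\subset Q_0$ lies in no selected cube. Then $\nu_Q((\nabla g)_Q)\ge m_Q/4$. By (19), the sum of $m_Q^2$ over these cubes is at most $C|Q_0|$.

Repeat the construction inside each selected cube, with the same $e$, and continue. The selected cubes are proper subcubes, so every $Q\subset Q_0$ is reached after finitely many steps. Thus

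$$\sum_{Q\subset Q_0,\ |e_Q-e|\le1/(4\Lambda)}m_Q^2\le C|Q_0|\sum_{j\ge0}\vartheta^j.$$

Summing over $e$ in a finite $1/(4\Lambda)$-net of the unit sphere proves (18). ∎

**Lemma 4.**

*Let $\Phi\ge0$ be local and $f\in D(\Phi)$. There are numbers $r_t\ge0$ such that*

$$\|f-J_{t^2}f\|\le CN_t(f-R_tf)+r_t,\qquad\sum_t t^{-2}r_t^2\le C\Phi(f). \tag{20}$$

**Proof**

We first isolate the part of $\Phi$ that pushes upwards from $f$. For $w\ge0$ in $V$ put

$$\Psi_0(w)=\inf\{\Phi(f+v):v\in V,\ 0\le v\le w\},$$

and let $\Psi_0=\infty$ elsewhere. Let $\Psi$ be its lower semicontinuous envelope on $V$. Both are convex. On the positive cone both are nonincreasing and lie between $0$ and $\Phi(f)$.

We claim that, for $u\in D(\Phi)$ and $w,\zeta\in V$,

$$\Phi(u-\zeta)+\Psi(w+\zeta)\le\Phi(u)+\Psi(w)\qquad\text{if }w\ge0,\ 0\le\zeta\le(u-f-w)^+. \tag{21}$$

For $\Psi_0$, apply (3) to $u$ and $f+v$ and take the infimum over $v$. For $\Psi$, choose $w_i\to w$ in $V$ with $\Psi_0(w_i)\to\Psi(w)$. Apply the inequality for $\Psi_0$ with $\zeta_i=\min\{\zeta,(u-f-w_i)^+\}$. Since $\zeta_i\to\zeta$ in $V$, lower semicontinuity gives (21).

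Let $s=t/\kappa$, and let $w=w_s$ be the minimizer of lemma 2 for this $\Psi$. With $\sigma=w-s^2\Delta w$, minimality gives

$$s^{-2}(\sigma,\zeta)\ge\Psi(w)-\Psi(w+\zeta)\ge0\qquad\text{for all }\zeta\ge0\text{ in }V. \tag{22}$$

By (12), we can choose $C_1=C_1(n,\alpha,\beta)\ge\kappa^2$ so that $q=C_1R_t\sigma$ satisfies $q\ge w$ and $\|q\|\le C\|w\|$. Let $p$ be given by lemma 1(iv) for $h=f-R_tf$. Then $U=R_tf+p+q$ satisfies

$$U\ge f+w,\qquad t^{-2}(U-f)+LU\ge s^{-2}\sigma.$$

Put $u=J_{t^2}f$ and $\zeta=(u-U)^+$. Take $v=u-\zeta$ in (2), and use (21) and (22):

$$t^{-2}(u-f,\zeta)+b(u,\zeta)\le\Phi(u-\zeta)-\Phi(u)\le s^{-2}(\sigma,\zeta)\le t^{-2}(U-f,\zeta)+b(U,\zeta).$$

Hence $t^{-2}\|\zeta\|^2+b(\zeta,\zeta)\le0$. It follows that $u\le U$, and so $u-f\le2p+q$.

The local functional $\Phi(-\,\cdot)$ and the datum $-f$ give the corresponding bound for $f-u$. Now (20) follows from (13), because $I[0]-\inf I\le2\Phi(f)$. ∎

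The last lemma is a form of Kato's inequality.

**Lemma 5.**

*Let $\Phi$ be local, $y\in Su$ and $\tilde y\in S\tilde u$. Put $z=u-\tilde u$ and $g=|y-\tilde y|$. Then*

$$|z|\le R_t(|z|+2t^2g)\qquad\text{for all }t>0, \tag{23}$$

$$|b(z,h)|\le2(g,p)-b(|z|,p)\qquad\text{for all }h,p\in V\text{ with }|h|\le p. \tag{24}$$

**Proof**

Let $0\le\phi\in C_c^\infty$, $\delta>0$ and $\zeta=\min\{z^+,\delta\phi\}$. Test (7) for $u$ with $u-\zeta$, and for $\tilde u$ with $\tilde u+\zeta$. Addition and (3) give $b(z,\zeta)\le\delta(g,\phi)$. By ellipticity,

$$b(z,\zeta)\ge\delta\int_{\{z>\delta\phi\}}\Gamma\nabla z\cdot\nabla\phi.$$

Divide by $\delta$ and let $\delta\to0$. This gives $Lz^+\le g$, and likewise $Lz^-\le g$.

Thus $L|z|\le2g$, which implies (23). The functionals $\sigma^\pm=g-Lz^\pm$ are nonnegative and $Lz=\sigma^--\sigma^+$. Hence $|b(z,h)|\le(\sigma^++\sigma^-,p)$, which is (24). ∎

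**Proof of theorem 1.**

(a) *The upper bounds.*

For $\Phi\ge0$, lemmas 3 and 4 give

$$\sum_t t^{-2}\|f-J_{t^2}f\|^2\le C\big(\|\nabla f\|^2+\Phi(f)\big).$$

Integration over $1\le t_0<2$ with respect to $dt_0/t_0$ proves (6).

Now let $\Phi$ be any local functional and $\bar y\in S\bar u$. The functional

$$\tilde\Phi(v)=\Phi(\bar u+v)-\Phi(\bar u)+b(\bar u,v)-(\bar y,v) \tag{25}$$

is local and nonnegative. Its operator is $\tilde Sv=S(\bar u+v)-\bar y$.

For $f\in D(\Phi)$ take $\bar u=u_\varepsilon$, $z=f-u_\varepsilon$ and $\bar y=z/\varepsilon$. Then $u_s=\bar u+\tilde J_s(z-s\bar y)$, so

$$\|f-u_s\|\le\|z-\tilde J_sz\|+s\|z\|/\varepsilon.$$

By (6), the integral in (5) is at most $C\big(\|\nabla z\|^2+\tilde\Phi(z)+\|z\|^2/\varepsilon\big)$. Since $\tilde\Phi(z)\le E_\varepsilon(f)$, inequality (4) gives the upper bound.

(b) *The lower bound.*

Suppose that the integral in (5) is finite. For $k\ge0$ put

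$$t_k=2^{-k}\sqrt\varepsilon,\qquad v_k=J_{t_k^2}f,\qquad y_k=t_k^{-2}(f-v_k),\qquad a_k=t_k\|y_k\|.$$

Because $\|f-u_s\|/s$ is nonincreasing, we have $\|y_0\|\le\|y_k\|$ and

$$\Sigma^2:=\sum_{k\ge0}a_k^2\le\frac43\int_0^\varepsilon\|f-u_s\|^2\,\frac{ds}{s^2}.$$

For $k\ge1$ put $d_k=v_k-v_{k-1}$, $z_k=v_k-v_0$ and $q_k=|d_k|+2t_k^2|y_k-y_{k-1}|$. Then

$$\|q_k\|\le Ct_k(a_k+a_{k-1}).$$

We first bound the gradient. Let $h\in V$ and $h_k=h-R_{t_k}^*h$. Take the majorant $p_k$ of $|h_k|$ given by lemma 1(iv) for $L^*$. Then $-b(|d_k|,p_k)\le t_k^{-2}(|d_k|,p_k)$, so (24) gives

$$|b(d_k,h_k)|\le t_k^{-2}(q_k,p_k).$$

Also $b(d_k,R_{t_k}^*h)=t_k^{-2}(d_k,h_k)$. Consequently

$$|b(d_k,h)|\le C(a_k+a_{k-1})\,t_k^{-1}N_{t_k}(h_k).$$

Summation and lemma 3 give $|b(z_m,h)|\le C\Sigma\|\nabla h\|$ for every $m$. With $h=z_m$ we obtain $\|\nabla z_m\|\le C\Sigma$.

Since $v_m\to f$ in $H$, it follows that $f\in V$ and that $v_m\to f$ weakly in $V$. Moreover, $z=f-v_0$ satisfies $\|\nabla z\|\le C\Sigma$.

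It remains to bound $\Phi(f)$. Test (7) for $v_k$ with $v_{k-1}$, and sum:

$$\Phi(v_m)-\Phi(v_0)+b(v_0,z_m)\le\sum_{k=1}^m\big[(y_k,d_k)-b(z_k,d_k)\big]. \tag{26}$$

The terms $(y_k,d_k)$ contribute at most $C\Sigma^2$.

Put $s_k=\kappa^2t_k$. By (23) and (10), $|d_k|\le CR_{s_k}^*q_k$. Apply (24) to $z_k$ with this majorant, and use the identity $b(w,R_s^*q)=s^{-2}(w-R_sw,q)$. We get

$$|b(z_k,d_k)|\le C\Big(\|y_k\|+t_k^{-2}\big\|(1-R_{s_k})|z_k|\big\|\Big)\|q_k\|.$$

Here

$$\big\|(1-R_{s_k})|z_k|\big\|\le\big\|(1-R_{s_k})|z|\big\|+2t_ka_k.$$

Lemma 3, applied to $|z|$, therefore gives

$$\sum_k|b(z_k,d_k)|\le C\Sigma(\Sigma+\|\nabla z\|)\le C\Sigma^2.$$

Let $m\to\infty$ in (26). By weak lower semicontinuity, $f\in D(\Phi)$ and

$$\Phi(f)-\Phi(v_0)+b(v_0,z)\le C\Sigma^2.$$

Adding $b(z,z)\le C\Sigma^2$ gives $E_\varepsilon(f)\le C\Sigma^2$. ∎

**Remarks**

1. For $\Phi=0$, theorem 1 is the real case of [6]. For the indicator of $H_0^1(\Omega)$, it is the square root estimate for real coefficients on an arbitrary open set. The results of [7] need geometric conditions, but allow complex coefficients and mixed boundary conditions. A linear statement on arbitrary domains is also claimed in the preprint [12], which is not used here. The contribution of this paper is the nonlinear theorem.

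2. Theorem 1 also holds on $H^1(\Omega)$ when $\Omega=\{x_n>g(x')\}$ with $g$ Lipschitz. The constants then depend also on the Lipschitz constant. To see this, let $\iota(x)=(x',2g(x')-x_n)$, which is bi-Lipschitz and preserves measure. Use the functional $\Phi(v|_\Omega)+\Phi((v\circ\iota)|_\Omega)$, and double $b$ in the same way. By uniqueness, even data give even solutions. This covers scalar Signorini conditions on $\partial\Omega$.

## Method of Approximation

We now give a rate for the scheme of [2, theorem 4], when the noncoercive form is the inner product of $H$ and the nonlinear terms act pointwise.

Let $M\subset V$ be a nonempty closed convex set whose indicator is local. Let $(Av)(x)=A(x,v(x))$ and $(Bv)(x)=B(x,v(x))$. Assume that these functions are measurable in $x$, nonincreasing and uniformly Lipschitz in the second variable, and that $A0,B0\in H$. Thus $A$ and $B$ are antimonotone.

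**Theorem 2.**

*Suppose that $u_0\in M$ satisfies*

$$(u_0,v-u_0)\ge(Au_0,v-u_0)\qquad\text{for all }v\in M. \tag{27}$$

*Let $u_\varepsilon\in M$ be the solution of*

$$(u_\varepsilon,v-u_\varepsilon)+\varepsilon b(u_\varepsilon,v-u_\varepsilon)\ge(Au_\varepsilon+\varepsilon Bu_\varepsilon,v-u_\varepsilon)\qquad\text{for all }v\in M. \tag{28}$$

*Then, with $C$ independent of $M$, $A$ and $B$,*

$$\int_0^1\|u_\varepsilon-u_0\|^2\,\frac{d\varepsilon}{\varepsilon^2}\le C\|\nabla u_0\|^2+2\|Bu_0\|^2.$$

**Proof**

Put $G=A+\varepsilon B$. Define $\Phi_\varepsilon=\infty$ outside $M$, and on $M$ let

$$\varepsilon\Phi_\varepsilon(v)=(u_0-Au_0,v-u_0)+\int\!\!\int_{u_0(x)}^{v(x)}\big[G(x,u_0(x))-G(x,r)\big]\,dr\,dx.$$

This functional is local and vanishes at $u_0$. It is nonnegative by (27) and the monotonicity of $G(x,\cdot)$.

Inequality (28) is equivalent to problem 1 for $\Phi_\varepsilon$ with datum $u_0+\varepsilon Bu_0$. In lemma 4 with $f=u_0$, all the numbers $r_t$ vanish. As the resolvent is nonexpansive, we obtain

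$$\|u_\varepsilon-u_0\|\le CN_t(u_0-R_tu_0)+\varepsilon\|Bu_0\|,\qquad t=\sqrt\varepsilon.$$

The right side does not involve $\Phi_\varepsilon$. Lemma 3 and integration over $t_0$ complete the proof. ∎

## Existence of Solutions

**PROBLEM 2**

Given $0<T<\infty$, $f\in H$ and $g\in L^2(0,T;H)$, find $u\in H^1(0,T;H)$ with $u(0)=f$ such that, at almost every time, $u\in D(\Phi)$ and

$$(u',v-u)+b(u,v-u)+\Phi(v)-\Phi(u)\ge(g,v-u)\qquad\text{for all }v\in V.$$

For symmetric $b$, the following criterion is due to H. Brézis [3].

**Theorem 3.**

*Let $b$ satisfy (1) and let $\Phi$ be local. Problem 2 has a solution if and only if $f\in D(\Phi)$. The solution is unique, belongs to $C([0,T];V)$, and lies in $D(\Phi)$ at all times. If $\Phi\ge0$, then*

$$\int_0^T\|u'\|^2\,d\tau\le C\Big(\|\nabla f\|^2+\Phi(f)+\int_0^T\|g\|^2\,d\tau\Big), \tag{29}$$

*with $C$ independent of $T$ and $\Phi$.*

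**Proof**

By monotonicity, two solutions satisfy

$$\sup_\tau\|u(\tau)-\tilde u(\tau)\|\le\|f-\tilde f\|+\int_0^T\|g-\tilde g\|\,d\tau. \tag{30}$$

This proves uniqueness.

(a) *Necessity and continuity.*

Let $u$ be a solution and $y=g-u'$, so that $y\in Su$ almost everywhere. By (9), for almost every $s\in(0,T-\tau)$,

$$\|u(\tau)-J_su(\tau)\|\le2\|u(\tau+s)-u(\tau)\|+s\|y(\tau+s)\|.$$

Hardy's inequality gives, for $\tau+\varepsilon\le T$,

$$\int_0^\varepsilon\|u(\tau)-J_su(\tau)\|^2\,\frac{ds}{s^2}\le C\int_\tau^{\tau+\varepsilon}\big(\|u'\|^2+\|y\|^2\big). \tag{31}$$

For $\tau\ge T/2$, use $\tau-s$ in place of $\tau+s$.

Theorem 1 now shows that $u(\tau)\in D(\Phi)$ for every $\tau\in[0,T]$. With (4), it also shows that $J_\varepsilon u(\tau)\to u(\tau)$ in $V$ as $\varepsilon\to0$, uniformly in $\tau$. By (8), $J_\varepsilon:H\to V$ is continuous. Hence $u\in C([0,T];V)$.

(b) *Existence.*

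The substitution (25) replaces $u,f,g$ by $u-\bar u$, $f-\bar u$, $g-\bar y$. So we may assume $\Phi\ge0$.

For $0<\delta\le1$, the local functional $\Phi+\frac\delta2\|\cdot\|^2$ has operator $S+\delta$. Denote its resolvents by $J_s^\delta$. By (6),

$$K_\delta:=\int_0^\infty\|f-J_s^\delta f\|^2\,\frac{ds}{s^2}\le C\big(\|\nabla f\|^2+\Phi(f)+\delta\|f\|^2\big).$$

Since $\|f-J_s^\delta f\|$ is nondecreasing in $s$, we also have $\|f-J_\delta^\delta f\|^2\le\delta K_\delta$.

Choose $g_\delta\in C_c^\infty((0,T);H)$ converging to $g$ in $L^2$. For a maximal monotone operator, a smooth right side and an initial value in the domain, the Cauchy problem has a locally Lipschitz solution [3, chapter III]. Let $u_\delta$ be this solution of

$$u_\delta'+(S+\delta)u_\delta\ni g_\delta\quad\text{on }(0,\infty),\qquad u_\delta(0)=J_\delta^\delta f,$$

and put $y_\delta=g_\delta-u_\delta'$. By strong monotonicity, $u_\delta'$ decays exponentially after time $T$.

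For $\tau<0$ define

$$u_\delta(\tau)=J_{\delta-\tau}^\delta f,\qquad y_\delta(\tau)=\frac{f-u_\delta(\tau)}{\delta-\tau}.$$

On this half-line $\|u_\delta'\|\le\|y_\delta\|$ by (9), and $\int_{-\infty}^0\|y_\delta\|^2\le K_\delta$.

Thus $y_\delta\in(S+\delta)u_\delta$ almost everywhere on $\mathbb R$, and both $u_\delta'$ and $y_\delta$ are square integrable. Lemma 7 of the appendix gives

$$\int_{\mathbb R}\|u_\delta'\|^2\le(1+\beta/\alpha)^2\Big(4K_\delta+\int_0^T\|g_\delta\|^2\Big).$$

So the $u_\delta$ are bounded in $H^1(0,T;H)$. They solve problem 2 with right sides $g_\delta-\delta u_\delta\to g$ and initial values tending to $f$. By (30) they converge uniformly in $H$, and their derivatives converge weakly.

The graph of $S$ in $L^2(0,T;H)$ is closed under strong convergence of the first component and weak convergence of the second [3]. Hence the limit solves problem 2 and satisfies (29). ∎

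## Systems of Inequalities

The restriction to one unknown function cannot be removed, even if the components are coupled only through the constraint. On $V^2$ we use the form $b(u_1,v_1)+b(u_2,v_2)$, again denoted by $b$.

**Theorem 4.**

*Let $n=2$. There are a scalar form $b$ satisfying (1), closed convex sets $K(x)\subset\mathbb R^2$, and a function*

$$f\in M=\{v\in V^2:v(x)\in K(x)\text{ a.e.}\}$$

*with the following properties. For the indicator of $M$, the solutions of problem 1 satisfy*

$$\int_0^1\|f-u_s\|^2\,\frac{ds}{s^2}=\infty,$$

*and problem 2 with initial value $f$ and $g=0$ has no solution for any $T>0$.*

**Proof**

We use the discontinuous skew coefficient and the singular solution of Kenig, Koch, Pipher and Toro [13]. The first component will move an obstacle for the second.

(i) *A scalar obstacle problem in one cell.*

Let $Y=(-4,4)^2$, $D=(-3,3)^2$ and $D'=(-2,2)^2$. On $Y$ put

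$$\Gamma\nabla u=(\partial_1u+k\,\partial_2u,\ \partial_2u-k\,\partial_1u),\qquad k=\sqrt3\operatorname{sgn}x_1.$$

Then (1) holds with $\alpha=1$ and $\beta=2$.

Let $\psi=\operatorname{Im}(|x_1|+ix_2)^{1/3}$ for $x_2>0$, and $\psi=0$ otherwise. In each upper quadrant, $\Gamma\nabla\psi$ is divergence free. Its first component vanishes on the vertical axis, and its second is nonnegative on the horizontal axis. Its flux through arcs of radius $r$ about the origin is $O(r^{1/3})$. Hence $\psi\in H^1_{\rm loc}$ satisfies $L\psi\le0$. Also $0\le\psi\le(x_2^+)^{1/3}$.

Fix $\chi\in C_c^\infty(D)$ with $1_{D'}\le\chi\le1$. For $0\le y\le1$ put $\psi_y(x)=\psi(x_1,x_2-y)$. These functions are uniformly Lipschitz near the support of $\nabla\chi$. Integration by parts on the two sides of $x_1=0$ gives

$$b(\chi\psi_y,\zeta)\le(\Theta,\zeta):=C\Big(\int_D\zeta\,dx+\int_{-3}^3\zeta(0,x_2)\,dx_2\Big)\qquad\text{for }0\le\zeta\in H_0^1(D).$$

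Let $\phi\in H_0^1(D)$ solve $L\phi=-\Theta$.

Take an integer $J\ge2$, and put $h=1/(5J)$ and $\gamma=h^{1/3}e^{x_2/h}\chi$. For $0\le j\le J$ put $\sigma_j=e^{-5j}$. Let $w_j$ solve the variational inequality for $b$, with load $\Theta$, on the set

$$\{w\in H_0^1(D):w\le\sigma_j\gamma\text{ on }D'\}.$$

Write $\mu_j=\Theta-Lw_j$ and $\rho_j=(\mu_j,\gamma)$. The set is a translated cone, so

$$(\mu_j,\zeta)\le0\ \text{ if }\zeta\in H_0^1(D),\ \zeta\le0\text{ on }D';\qquad(\mu_j,w_j)=\sigma_j\rho_j\ge0. \tag{32}$$

It follows that

$$\|\nabla(w_j-w_{j+1})\|^2=(\mu_{j+1}-\mu_j,w_j-w_{j+1})\le(\sigma_j-\sigma_{j+1})(\rho_{j+1}-\rho_j). \tag{33}$$

Let $y_j=5jh$. On $D'$ we have $\sigma_j\gamma=h^{1/3}e^{(x_2-y_j)/h}\ge\psi_{y_j}$. Testing with $\max\{w_j,\chi\psi_{y_j}\}$ therefore gives $w_j\ge\chi\psi_{y_j}\ge0$.

For $|x_1|<h$ and $j<J$ we conclude that

$$w_j-w_{j+1}\ge(\sin\tfrac\pi{12}-e^{-4})h^{1/3}\quad\text{at }x_2=y_j+h,$$

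$$w_j-w_{j+1}\le e^{-4}h^{1/3}\quad\text{at }x_2=y_j-4h.$$

Integration along vertical segments shows that the left side of (33) is at least $ch^{2/3}$. Hence the $\rho_j$ increase, and $\sigma_j\rho_j\ge ch^{2/3}$ for $j\ge1$. Thus

$$\sum_{j=1}^J\sigma_j\rho_j\ge cJ^{1/3}. \tag{34}$$

(ii) *The second unknown.*

Let $\Omega$ be a square made of $m^2$ translates of $Y$. Let $\Omega'$ be the concentric square whose side is longer by $2$. Extend $k,\phi,\gamma,w_j$ periodically in $\Omega$, and by zero outside.

Put $\delta=m^{-1/4}$. Let $\mathcal C$ be the cone of pairs $(r,w)\in V^2$ such that, almost everywhere,

- $r=0$ outside $\Omega'$;
- $w=0$ outside the copies of $D$;
- $w\le\delta\gamma r$ on the copies of $D'$.

Take $f=(0,\phi)$ and $M=f+\mathcal C$. Then $\|\nabla f\|^2=Cm^2$.

Fix $1\le j\le J$. Choose $\eta\in C_c^\infty(\Omega')$ with $1_\Omega\le\eta\le1$ and $|\nabla\eta|\le C$. Put

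$$\lambda=\frac1{\varepsilon_j}=\frac{\delta^2\rho_j}{\sigma_j|Y|},\qquad\bar r=\frac{\sigma_j\eta}{\delta},\qquad\bar z=(\bar r,w_j)\in\mathcal C.$$

Let $e=(e_1,e_2)=u_{\varepsilon_j}-f-\bar z$. Testing (2) with $f+\bar z$ gives

$$\lambda\|e\|^2+\|\nabla e\|^2\le\sum_{\rm cells}(\mu_j,e_2)-\lambda(\bar z,e)-b(\bar r,e_1).$$

Write $C_J$ for constants that may depend on $J$ but not on $m$. In each cell, (32) and Poincaré's inequality give

$$(\mu_j,e_2)\le\delta(\mu_j,\gamma e_1)\le\lambda\int_Y\bar re_1+C_J\delta\|\nabla e_1\|_{L^2(Y)}.$$

The integrals over the cells cancel the corresponding part of $\lambda(\bar z,e)$. Since $|\Omega'\setminus\Omega|\le Cm$, there remains

$$\lambda\|e\|^2+\|\nabla e\|^2\le C_J\Big[\delta m\|\nabla e\|+\lambda m\|e\|+\delta^{-1}m^{1/2}\big(\lambda\|e\|+\|\nabla e\|\big)\Big].$$

As $\lambda\le C_J\delta^2$, this implies $\lambda\|e\|^2\le C_Jm^{3/2}$. On the other hand, $\lambda\|\bar z\|^2\ge m^2\sigma_j\rho_j$. So, for large $m$,

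$$\varepsilon_j^{-1}\|u_{\varepsilon_j}-f\|^2\ge\tfrac14m^2\sigma_j\rho_j\qquad\text{for all }1\le j\le J.$$

The intervals $(\varepsilon_j,2\varepsilon_j)$ are disjoint, because $\varepsilon_{j+1}\le e^{-5}\varepsilon_j$. Since $\|f-u_s\|$ is nondecreasing, (34) gives

$$\int_0^{2\varepsilon_1}\|f-u_s\|^2\,\frac{ds}{s^2}\ge cJ^{1/3}\|\nabla f\|^2. \tag{35}$$

(iii) *A single example.*

In the plane, both sides of (35) are unchanged by the dilation $x\mapsto ax$, $s\mapsto a^2s$. Both are quadratic under multiplication of $f$ and $M$ by a positive number.

Choose examples with $J=8^i$, $i\ge1$, normalized by $\|\nabla f_i\|^2=2^{-i}$. Shrink them until the upper limit in (35) is below $1$, and place them in squares whose doubles are disjoint and lie in a bounded set. Outside the squares put $k=0$ and $K(x)=\{0\}$.

Problem 1 splits into independent problems on the squares. The function $f=\sum f_i$ lies in $M$, and each square contributes at least $c$ to the integral. The integral therefore diverges, necessarily at $s=0$.

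Inequality (31) used only maximal monotonicity, so it also holds for systems. It excludes a solution of problem 2. ∎

## Appendix

We prove the auxiliary estimates used above. The first two are standard.

**Lemma 6.**

*For $F\in H^1$ and $F\in L^2$ respectively,*

$$\sum_{Q\in\mathcal D_t}\|\omega_Q(F-F_Q)\|^2\le Ct^2\|\nabla F\|^2, \tag{A1}$$

$$\|\Pi_tF\|^2\le C\int(t|\xi|)^{-1/2}|\hat F(\xi)|^2\,d\xi. \tag{A2}$$

**Proof**

By Jensen's inequality, the left side of (A1) is at most

$$Ct^{-n}\int e^{-2c|y|/t}\|F(\cdot+y)-F\|^2\,dy.$$

Now use $\|F(\cdot+y)-F\|\le|y|\,\|\nabla F\|$.

If $g$ is constant on the cubes of $\mathcal D_t$, then $\|g(\cdot+y)-g\|^2\le C\min\{1,|y|/t\}\|g\|^2$. Integration against $|y|^{-n-1/2}dy$ gives $\int(t|\xi|)^{1/2}|\hat g|^2\le C\|g\|^2$. Inequality (A2) follows by duality. ∎

The last lemma controls the skew part of $b$ by half a derivative in time. This idea is not new; see [10] for evolution inequalities.

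**Lemma 7.**

*Suppose that the operator $S$ defined by (7) is strongly monotone in $H$. Let $u:\mathbb R\to H$ be locally absolutely continuous, with $y\in Su$ almost everywhere and $u',y\in L^2(\mathbb R;H)$. Then*

$$\|u'\|_{L^2(\mathbb R;H)}\le(1+\beta/\alpha)\|u'+y\|_{L^2(\mathbb R;H)}.$$

**Proof**

By strong monotonicity there is $\bar u$ with $0\in S\bar u$. After the substitution (25), we may assume $\bar u=0$ and $\Phi\ge\Phi(0)=0$.

Strong monotonicity gives $u\in L^2(\mathbb R;H)$. Taking $v=0$ in (7) gives $\alpha\|\nabla u\|^2+\Phi(u)\le(y,u)$. Thus $u\in L^2(\mathbb R;V)$ and $\Phi(u)\in L^1(\mathbb R)$.

Put $G=u'+y$ and $D_hu=u-u(\cdot-h)$. Let

$$Z=\int|\xi|\,\|\nabla\hat u(\xi)\|^2\,d\xi,$$

where the unitary Fourier transform is taken in time. By (8),

$$\alpha\int\|\nabla D_hu\|^2\le\int(D_hy,D_hu)=\int(D_hG,D_hu).$$

Apply Plancherel's theorem and integrate over $h>0$ against $h^{-2}dh$. This gives

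$$\alpha Z\le\int|\xi|\,\|\hat G\|\,\|\hat u\|\,d\xi\le\|G\|_{L^2}\|u'\|_{L^2}.$$

Next take $v=u(\tau-h)$ in (7) and integrate in $\tau$. The terms containing $\Phi$ cancel, so

$$\int(y,D_hu)\ge\int b(u,D_hu)\ge-\beta hZ.$$

Dividing by $h$ and letting $h\to0$ gives $\int(y,u')\ge-\beta Z$. Therefore

$$\|u'\|_{L^2}^2=\int(G,u')-\int(y,u')\le(1+\beta/\alpha)\|G\|_{L^2}\|u'\|_{L^2}.\qquad∎$$
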